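# Size and Universality of Probability-Raising Causes in Uncertain Parametric Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

When the transition probabilities of a Markov decision process (MDP) are uncertain, the probability-raising cause of a failure depends on the unknown parameters. An exhaustive explanation must then list several causes. This paper asks how long the list can be. We show that one uncertain transition probability can force $2^{n-5}-1$ causes in an MDP with $n$ states, although every failure probability is monotone in it. No uncertain MDP of that size has more than $2^{n-3}-1$. One uncertain transition is also universal: the cause can follow any prescribed Boolean circuit applied to the digits of the parameter. In both constructions, the uncertain transition lies on a cycle and leads to a decision, and we prove that neither feature can be dropped. Finally, with $d$ parameters and $r$ binary decisions, the largest number of canonical causes is $2^{rd}n^{\Theta(d)}$ over a wide range of $d$ and $r$. It is $\Theta(n^{2d})$ when both are fixed.

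## 1 Introduction

A model checker reports how likely a stochastic system is to fail, but an engineer also wants to know which states are to blame. Probability-raising causality gives one answer for Markov decision processes (MDPs). A set of states is a cause if entering it, at any of its states, makes failure more likely under every policy [Baier et al., 2022, 2024].

When the transition probabilities are uncertain, different parameter values have different causes. Oura and Ito [2025] therefore seek an *exhaustive* and *nonredundant* collection of causes for an uncertain parametric MDP (upMDP). They sample parameters, compute a canonical cause for each sample, and discard the redundant ones.

Such a collection is useful only if it is short. Oura and Ito bound its size by the number $2^n$ of sets of states, and find at most three causes in their experiments. We know of no other bound. One might expect few uncertain quantities to produce few causes. With a single uncertain transition, for example, the extreme failure probabilities occur at the two ends of its interval.

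This paper shows that the expectation is wrong and identifies what does control the number of causes. The contributions are the following.

1. One uncertain transition can force a collection of nearly the largest possible size (Theorem 1).
2. One uncertain transition can make the cause follow any Boolean circuit (Theorem 2). As a result, deciding whether a state is almost surely a cause is coNP-complete in such models (Corollary 1).
3. Suppose each parameter occurs at one state, and that state lies on no cycle or leads to no decision. Then a cause can be verified at the vertices of the parameter box, and one parameter gives only linearly many causes (Theorem 3).
4. We bound the number of canonical causes from both sides in terms of states, parameters and decisions. The numbers of parameters and decisions multiply in the exponent (Theorem 4).

## 2 Preliminaries

### 2.1 Uncertain Parametric Markov Decision Processes

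A parametric MDP (pMDP) $\mathcal M_u$ has a set $S$ of $n$ states, an initial state $s_0$, and a nonempty set $E$ of terminal states. Its transition probabilities depend on $u\in\mathcal V\subseteq\mathbb R^d$. A upMDP is a pMDP together with a distribution $\mathbb P$ on $\mathcal V$.

We assume that each transition probability is an affine function of $u$ that is either zero throughout $\mathcal V$ or positive throughout $\mathcal V$. Every state is reachable and has at most two actions. A state with two actions is a *decision state*, and $r$ denotes their number. Markov chains are the case $r=0$.

Policies may use memory and randomization. There are $2^r$ memoryless deterministic (MD) policies. We call $\Pr^\pi(\Diamond E)$ the *failure probability* under $\pi$, and write $w_s$ for the minimal failure probability from a state $s$.

A *one-transition model* is a upMDP with one parameter that occurs in only one state–action pair. There it divides a fixed amount of probability between two successors. This is the simplest kind of interval MDP. Unless stated otherwise, its parameter is uniform on $(0,1)$.

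### 2.2 Probability-Raising Causality

The event $\neg C\,\mathrm U\,c$ says that the path enters $C$ and does so first at $c$.

**Definition 1** (SPR cause [Baier et al., 2022]). A nonempty set $C\subseteq S\setminus E$ is a *strict probability-raising cause*, or simply a *cause*, on $\mathcal M_u$ if each $c\in C$ satisfies two conditions.

- **(M)** Some policy $\pi$ has $\Pr^\pi(\neg C\,\mathrm U\,c)>0$.
- **(S)** Every such policy has $\Pr^\pi(\Diamond E\mid\neg C\,\mathrm U\,c)>\Pr^\pi(\Diamond E)$.

Let $\mathscr C_u$ be the set of states $c$ for which $\{c\}$ is a cause. The *canonical cause* consists of the states at which a path can first enter $\mathscr C_u$.

**Definition 2** ([Oura and Ito, 2025]). Let $F(C)$ be the probability over $u$ that $C$ is a cause, and let $\mathcal S_\delta=\{C:F(C)>\delta\}$. A cause $C$ is *recall-optimal* over a family $\mathcal S$ if
$$\Pr{}^\pi(\Diamond C\mid\Diamond E)\ge\Pr{}^\pi(\Diamond C'\mid\Diamond E)$$
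for every cause $C'\in\mathcal S$ and every $\pi$ with positive failure probability. Let $R(\mathcal C,\mathcal S)$ be the probability over $u$ that the collection $\mathcal C$ contains such a cause.

## 3 Problem Setting

A *$\delta$-solution* is a collection $\mathcal C\subseteq\mathcal S_\delta$ that maximizes $R(\mathcal C,\mathcal S_\delta)$ and has no proper subcollection with the same value. These are the exhaustive and nonredundant collections of Oura and Ito [2025, Problem 1].

**Problem 1.** How large can a solution be for a one-transition model, and how can the cause depend on the parameter?

**Problem 2.** Let $K(n,d,r)$ be the largest number of distinct nonempty canonical causes of a pMDP with at most $n$ states, $d$ parameters and at most $r$ decision states. How does $K$ grow?

A lower bound on canonical causes would say little if set covering could remove most of them. Our constructions exclude this through the following property.

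**Definition 3.** A pMDP is *transparent* if the following hold for every $u$.

- The causes are exactly the nonempty subsets of $\mathscr C_u$.
- Each $c\in\mathscr C_u$ lies on a path from $s_0$ to $E$ that meets no other state of $\mathscr C_u$.

In a transparent model, a nonempty $\mathscr C_u$ is both the canonical cause and the only recall-optimal cause. The unique $0$-solution lists every nonempty value that $\mathscr C_u$ takes with positive probability (Lemma 2).

## 4 Number and Structure of Probability-Raising Causes

Sections 4.1 and 4.2 answer Problem 1, and Section 4.3 answers Problem 2. All proofs are in Appendix A.

### 4.1 Causes under One Uncertain Transition

**Theorem 1.** For every $n\ge6$, there is a transparent one-transition model with $n$ states such that:

1. under every policy and from every state, the failure probability is nondecreasing in $u$;
2. $\mathscr C_u$ ranges over all subsets of a set of $n-5$ states, each with probability between $2^{4-n}$ and $2^{6-n}$.

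Its unique $0$-solution has $2^{n-5}-1$ members, and $R(\mathcal C,\mathcal S_0)\le2^{6-n}|\mathcal C|$ for every $\mathcal C$. Conversely, in any pMDP with $n$ states, at most $2^{n-3}-1$ sets are a cause for some $u$.

The cause can also be programmed. Consider a Boolean circuit with $k\ge1$ inputs and $m$ outputs. Its size $s$ counts inputs, outputs and gates of fan-in at most two. Identify the input $z\in\{0,\dots,2^k-1\}$ with the interval $J_z=[z2^{-k},(z+1)2^{-k}]$. Let $Z_i$ be the union of the intervals on which output $i$ is $0$. The distance to the empty set is infinite.

**Theorem 2.** Given such a circuit and an integer $\ell\ge k+2$, one can construct in time polynomial in $s+\ell$ a transparent one-transition model with $O(s+\ell)$ states and the following property. There are states $c_1,\dots,c_m$ such that, for every $u$, $\mathscr C_u\subseteq\{c_1,\dots,c_m\}$ and
$$u\in Z_i\implies c_i\notin\mathscr C_u,\qquad \operatorname{dist}(u,Z_i)\ge2^{-\ell}\implies c_i\in\mathscr C_u .$$

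Thus, outside a set of measure $2^{k+1-\ell}$, the set $\mathscr C_u$ is the output of the circuit on the first $k$ binary digits of $u$.

**Corollary 1.**

(a) Given a one-transition model with rational coefficients and a state $c$, deciding $F(\{c\})>0$ is NP-complete. Deciding $F(\{c\})=1$ is coNP-complete, and deciding $F(\{c\})>1/2$ is PP-hard.

(b) For every fixed $\delta\in[0,1)$, there are one-transition models whose unique $\delta$-solution has $2^{\Omega(n)}$ members.

**Remark 1** (Proof idea). Condition (S) compares a minimal failure probability with a maximal one. We place the uncertain transition on an optional retry loop. A minimizing policy never retries, so its failure probability is affine in $u$. A maximizing policy retries, so its failure probability is a strictly concave curve. With $k$ further decisions, the minimum becomes a concave polygon that crosses this curve about $2^k$ times.

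**Remark 2** (Sampled collections). The confidence bound in Theorem 2 of Oura and Ito [2025] concerns a collection fixed before sampling. It does not extend to the collection that their algorithm returns. Run that algorithm on the model of Theorem 1 with $\delta=0$ and $N$ samples. A returned set $\mathscr C_{u_i}$ is a cause at $u$ only if $\mathscr C_{u_i}\subseteq\mathscr C_u$. There are $3^{n-5}$ nested pairs of subsets, so the expected value of $R$, over any family, is at most $4N(3/4)^{n-5}$. For $n=105$ and $N=1000$, this is below $10^{-8}$. Their formula $(1-\beta)^{1/N}$ gives $0.995$ at confidence $\beta=0.99$.

### 4.2 When the Vertices Suffice

**Theorem 3.** Suppose that $\mathcal V$ is a box and each parameter occurs at only one state. Suppose also that each of these states either lies on no cycle or cannot reach a decision state (itself included).

Then, for every $C$, the set of $u$ at which $C$ is a cause meets each axis-parallel line in an interval. In particular, a cause at all vertices of a closed box in $\mathcal V$ is a cause throughout that box. If $d=1$, there are at most $2n+1$ canonical causes.

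The hypothesis on cycles and decisions holds in all Markov chains and all acyclic MDPs. Theorems 1 and 2 therefore need both features.

### 4.3 Dependence on Parameters and Decisions

**Theorem 4.** For $1\le d\le n$ and $0\le r\le n$,
$$K(n,d,r)\le\min\Big\{2^{rd}(5n)^{5d},\ \big(44\cdot4^rn^2/d\big)^d\Big\}.$$
If $n\ge20d(r+1)$, then
$$K(n,d,r)\ge2^{rd}\Big(\frac n{60d}\Big)^{2d}.$$
Moreover, some transparent upMDP with $u$ uniform on $(0,1)^d$ has at least this many members in its $0$-solution.

For fixed $d$ and $r$, this gives $K=\Theta(n^{2d})$. For large $n$ with $n\ge20d(r+1)$ and $d\le n^{0.99}$, it gives
$$\log_2K(n,d,r)=rd+\Theta(d\log n).$$
The upper bounds are proved for the number of distinct sets $\mathscr C_u$. They therefore also bound the output of the algorithm of Oura and Ito, for every threshold and sample size.

**Remark 3.** The model has only $2^r$ MD policies, so the factor $2^{rd}$ may be unexpected. It arises because each candidate state has its own worst-case policy in (S). Different candidates can use the same decision states to examine different parameters.

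## 5 Example

Oura and Ito [2025] consider two baselines, which inspect the mean parameter and the vertices of the parameter region. Six states suffice to mislead both.

Let $u$ be uniform on $[1/4,3/4]$ and let $E=\{\mathsf e\}$. All unlisted probability goes to a safe absorbing state $\bot$.

| State | First action | Second action |
|---|---|---|
| $s_0$ | $\mathsf e:1/2,\ \ p:1/4$ | $c:1/4$ |
| $p$ | $\mathsf e:u/2,\ \ t:(1-u)/2$ | none |
| $t$ | $p:1$ | $\bot:1$ |
| $c$ | $\mathsf e:31/60,\ \ p:4/15$ | $\mathsf e:15/28,\ \ p:4/21$ |

The maximal failure probability from $s_0$ and the minimal one from $c$ are
$$q=\frac12+\frac{u}{4(1+u)},\qquad w_c=\min\Big\{\frac{31}{60}+\frac{2u}{15},\ \frac{15}{28}+\frac{2u}{21}\Big\}.$$
As in the proof of Lemma 4, the only possible cause is $\{c\}$, and it is a cause exactly when $w_c\ge q$. The two lines are the chords of the strictly concave function $q$ over $[1/4,1/2]$ and $[1/2,3/4]$. Hence $\{c\}$ is a cause at the mean and at both endpoints, and nowhere else. Both baselines report it, although $F(\{c\})=0$.

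## 6 Related Works

### 6.1 Verification of Uncertain Systems

Reachability in interval MDPs [Givan et al., 2000] can be verified in polynomial time [Puggelli et al., 2013]. When parameters are local to states, extreme reachability probabilities occur at vertices of the parameter box [Quatmann et al., 2016]. Theorem 3 is an analogue for causes, and Section 5 shows that the analogue needs an extra hypothesis.

For general pMDPs, Junges et al. [2021] prove that parameter synthesis is complete for the existential theory of the reals, and that it is in NP for a fixed number of parameters. Comparing the values of two states over all valuations is also hard [Le Roux and Pérez, 2018; Engelen et al., 2023]. Those hardness results use unboundedly many unknown probabilities, whereas Corollary 1 uses one.

Several of our tools have precedents. Exponentially many breakpoints occur in parametric linear programming [Murty, 1980]. The recursion in Lemma 3 is related to the compact approximations of conics by Ben-Tal and Nemirovski [2001] and Yarotsky [2017], and to the MDPs of Melekopoglou and Condon [1994]. Simulating OR by a minimum and AND by an average is due to Papadimitriou and Tsitsiklis [1987]. The restart transformation in Appendix A.5 is that of Baier et al. [2014].

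### 6.2 Causal Analysis for Stochastic Systems

Baier et al. [2022, 2024] introduced SPR causes and recall for known MDPs, and gave a polynomial-time test for a single state. The closest work is Oura and Ito [2025]. Building on scenario-based verification [Badings et al., 2022], they introduced the probabilities $F$ and $R$ and the collections studied here. Their concern is to compute and certify a collection from samples. Ours is the size and structure of the collection itself.

## 7 Conclusion

One uncertain transition can make an exhaustive causal explanation almost as long as any can be, and can make the cause follow an arbitrary circuit. Short explanations are guaranteed when both parameters and decisions are few.

Two questions remain open. When $r$ grows, we locate the exponent of $n$ in Theorem 4 only between $2d$ and $5d$. Also, our exponential constructions use exponentially small differences of probabilities. They do not address a variant of (S) that requires a fixed margin.

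## References

- T. Badings, M. Cubuktepe, N. Jansen, S. Junges, J.-P. Katoen, U. Topcu. Scenario-based verification of uncertain parametric MDPs. *Int. J. Softw. Tools Technol. Transf.*, 2022.
- C. Baier, F. Funke, J. Piribauer, R. Ziemek. On probability-raising causality in Markov decision processes. *FoSSaCS*, 2022. arXiv:2201.08768.
- C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.
- C. Baier, J. Klein, S. Klüppelholz, S. Märcker. Computing conditional probabilities in Markovian models efficiently. *TACAS*, 2014.
- C. Baier, J. Piribauer, R. Ziemek. Foundations of probability-raising causality in Markov decision processes. *Log. Methods Comput. Sci.*, 2024.
- A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 2001.
- K. Engelen, G. A. Pérez, S. Rao. Graph-based reductions for parametric and weighted MDPs. arXiv:2305.05739, 2023.
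- R. Givan, S. Leach, T. Dean. Bounded-parameter Markov decision processes. *Artif. Intell.*, 2000.
- S. Junges, J.-P. Katoen, G. A. Pérez, T. Winkler. The complexity of reachability in parametric Markov decision processes. *J. Comput. Syst. Sci.*, 2021.
- S. Le Roux, G. A. Pérez. The complexity of graph-based reductions for reachability in Markov decision processes. *FoSSaCS*, 2018.
- K. Mahler. An inequality for the discriminant of a polynomial. *Michigan Math. J.*, 1964.
- M. Melekopoglou, A. Condon. On the complexity of the policy improvement algorithm for Markov decision processes. *ORSA J. Comput.*, 1994.
- K. G. Murty. Computational complexity of parametric linear programming. *Math. Program.*, 1980.
- R. Oura, Y. Ito. Probability-raising causality for uncertain parametric Markov decision processes with PAC guarantees. *UAI*, 2025. arXiv:2507.07319.
- C. H. Papadimitriou, J. N. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.
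- R. Pollack, M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 1993.
- A. Puggelli, W. Li, A. Sangiovanni-Vincentelli, S. Seshia. Polynomial-time verification of PCTL properties of MDPs with convex uncertainties. *CAV*, 2013.
- M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.
- T. Quatmann, C. Dehnert, N. Jansen, S. Junges, J.-P. Katoen. Parameter synthesis for Markov models: faster than ever. *ATVA*, 2016.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.

## A Derivation of Main Theorems

In every construction, $E=\{\mathsf e\}$, and unassigned probability goes to a safe state $\bot$ with a self-loop.

### A.1 Auxiliary Lemmas

For a set $C$ satisfying (M) and a state $c\in C$, let $H$ be the event $\neg C\,\mathrm U\,c$. Put
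$$a^\pi=\Pr{}^\pi(H),\qquad b^\pi=\Pr{}^\pi(\Diamond E\wedge\neg H),\qquad g^\pi=w_c(1-a^\pi)-b^\pi .$$

**Lemma 1.** The following are equivalent:

- (i) (S) holds at $c$;
- (ii) $g^\pi>0$ whenever $a^\pi>0$;
- (iii) $g^\pi\ge0$ for all $\pi$, with strict inequality whenever $a^\pi>0$.

If $C=\{c\}$, it suffices to check (iii) for MD policies.

*Proof.* Suppose $a^\pi>0$, and let $y=\Pr^\pi(\Diamond E\mid H)\ge w_c$. The inequality in (S) reads $y(1-a^\pi)>b^\pi$. Switching to a minimizing policy once $H$ has occurred gives $y=w_c$ without changing $a^\pi$ or $b^\pi$. Hence (i) and (ii) are equivalent.

If some $g^\pi$ is negative, mix $\pi$ with a small weight of a policy given by (M). The mixture has $a>0$ and $g<0$. So (ii) implies (iii), and the converse is immediate.

For $C=\{c\}$, make $c$ and the states of $E$ absorbing. Any linear function of $(a^\pi,b^\pi)$ is then an average reward, so an MD policy maximizes it [Puterman, 1994, Chapter 9]. Every pair $(a^\pi,b^\pi)$ is therefore a convex combination of pairs of MD policies. Condition (iii) is preserved under such combinations. ∎

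We use two consequences. First, $s_0$ belongs to no cause. Second, if an action at $s_0$ moves directly to $E$ with probability $1/2$, then no state with $w_c<1/2$ belongs to a cause.

**Lemma 2.** In a transparent upMDP, $R(\mathcal C,\mathcal S_0)=\mathbb P(\emptyset\ne\mathscr C_u\in\mathcal C)$. The unique $0$-solution consists of the nonempty sets $W$ with $\mathbb P(\mathscr C_u=W)>0$.

*Proof.* A nonempty $\mathscr C_u$ contains every cause, so it is recall-optimal. A proper subset omits some $c\in\mathscr C_u$. It has strictly smaller recall under any policy that gives positive probability to the path for $c$ in Definition 3.

For almost every $u$, the set $\mathscr C_u$ is a value of positive probability, so it lies in $\mathcal S_0$ if it is nonempty. This proves the formula, and the second claim follows from it. ∎

Fix an interval $I=[\alpha,\alpha+L]$ and let $h_j=L2^{-j}$. The *level-$j$ cells* are the $2^j$ consecutive subintervals of $I$ of length $h_j$. For $x\in I$, let $X_j(x)$ be the squared distance from $x-\alpha$ to the even multiples of $h_j$. Define $Y_j(x)$ likewise with the odd multiples.

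**Lemma 3.** We have $X_0=(x-\alpha)^2$, $Y_0=(x-\alpha-L)^2$, and
$$X_{j+1}=\min(X_j,Y_j),\qquad Y_{j+1}=\tfrac12(X_j+Y_j)-\tfrac14h_j^2. \tag{1}$$
Consequently,
$$Y_j=2^{-j}Y_0+\sum_{i<j}2^{i-j}X_i-\text{const}. \tag{2}$$
On a level-$j$ cell with centre $x_0$, we have $X_j-Y_j=\pm2h_j(x-x_0)$, and this has the sign of $X_j-h_j^2/4$.

Let $\chi_j=1$ if $X_j>Y_j$, and $\chi_j=0$ otherwise. In the interior of the level-$k$ cell with binary index $z_0\cdots z_{k-1}$, we have $\chi_j=z_j\oplus z_{j-1}$ for $j<k$, where $z_{-1}=0$. In particular, $\chi_0,\dots,\chi_{k-1}$ identify the cell.

*Proof.* The first identity in (1) is immediate. On a level-$j$ cell, $X_j$ and $Y_j$ are the two functions $(x-x_0\pm h_j/2)^2$, and $Y_{j+1}=(x-x_0)^2$. The plus sign belongs to $X_j$ exactly when the index of that cell is even. The other claims follow directly. ∎

### A.2 Realizing Networks with One Uncertain Transition

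A *network* is a list of functions $f_1,\dots,f_m$ on $[0,1]$, called *nodes*. Each $f_j$ is the minimum of one or two expressions of the form
$$\kappa+\sum_{i<j}\lambda_if_i(x)+\sum_\theta\mu_\theta(x-\theta)^2. \tag{3}$$
All data are rational, each $\theta$ lies in $[-1,2]$, and the weights $\lambda_i,\mu_\theta$ are nonnegative and sum to $1$.

**Lemma 4.** Given a network with $m$ nodes and a rational $\eta\in(0,1]$, one can construct in polynomial time a transparent one-transition model with $m+5$ states. It has states $c_1,\dots,c_m$ such that $\mathscr C_u\subseteq\{c_1,\dots,c_m\}$ and
$$f_j(u)\ge\eta\implies c_j\in\mathscr C_u,\qquad f_j(u)\le-\eta\implies c_j\notin\mathscr C_u .$$
All its failure probabilities are nondecreasing in $u$.

*Proof.* **Step 1: perturbation.** Let $\bar\kappa$ bound all $|\kappa|$ in (3). Then all nodes are bounded in absolute value by $B=4+m\bar\kappa$. Put
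$$\omega=\frac{\eta}{4m(B+1)},\qquad\gamma=\frac{\omega}{2(7+\bar\kappa)} .$$
In every expression, multiply the weights by $1-\omega$ and add the term $\omega x^2$. Each node adds an error of at most $\omega(B+1)$, so the new nodes satisfy $|\tilde f_j-f_j|\le\eta/4$. They are $4$-Lipschitz.

For $u\in(0,1)$, define
$$x=\frac{(1+\gamma)u}{1+\gamma u},\qquad\rho=\frac{\gamma(1+\gamma u)}{1+\gamma}>0 .$$
Then $x\in(0,1)$ and $|x-u|\le\gamma/4$. Hence
$$|\tilde f_j(x)-f_j(u)|\le\eta/2. \tag{4}$$
Since $\rho x=\gamma u$ and $x+\rho x^2=(1+\gamma)u$, the function
$$L_\theta(u):=x+\rho(x-\theta)^2=u+\gamma(1-2\theta)u+\theta^2\rho \tag{5}$$
is affine in $u$.

**Step 2: the retry loop.** The states are $s_0,p,t,\mathsf e,\bot,c_1,\dots,c_m$. State $p$ moves to $\mathsf e$ with probability $u/2$ and to $t$ with probability $(1-u)/2$. This is the only occurrence of $u$. Increasing $u$ only shifts probability to $\mathsf e$, which proves monotonicity.

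At $t$, one action moves to $\bot$. The other returns to $p$ with probability $2\gamma/(1+\gamma)$. Thus $w_t=0$ and $w_p=u/2$. The maximal failure probability $v$ from $p$ satisfies
$$v=\frac u2+\frac{\gamma(1-u)}{1+\gamma}\,v,$$
so $v=x/2$.

**Step 3: the nodes.** Consider an expression of $\tilde f_j$. Let $\mu=\sum_\theta\mu_\theta\ge\omega$, and write
$$\kappa\rho+\sum_\theta\mu_\theta L_\theta(u)=l_0+l_1u .$$
Both coefficients of $\rho$ lie in $[0,\gamma]$. By (5), $|l_0|$ and $|l_1-\mu|$ are at most $(7+\bar\kappa)\gamma\le\mu/2$.

For this expression, give $c_j$ an action that moves

- to each $c_i$ with probability $\lambda_i$,
- to $p$ with probability $l_1/4$,
- to $\mathsf e$ with probability $\mu/2+l_0/8$.

The last two numbers are positive and sum to at most $15\mu/16$, so the action is well defined. Induction on $j$ and (5) give
$$w_{c_j}=q+\frac\rho8\,\tilde f_j(x),\qquad\text{where } q=\frac12+\frac x8. \tag{6}$$

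**Step 4: the causes.** State $s_0$ has two actions. The *main* action moves to $\mathsf e$ with probability $1/2$ and to $p$ with probability $1/4$. It reaches no $c_j$, and its maximal failure probability is $q$. The *probe* action moves to each $c_j$ with probability $1/(4m)$, so its failure probability is at most $1/4$.

By the consequences of Lemma 1, none of $s_0,p,t,\bot$ belongs to a cause. If $w_{c_j}<q$, the main action followed by a maximizing policy has $a=0$ and $b=q$. So $g<0$, and $c_j$ belongs to no cause.

Conversely, let $C$ be any nonempty set of states $c_j$ with $w_{c_j}\ge q$. The probe action gives (M). A policy that reaches $C$ probes with some probability $\lambda>0$. Its failure probability is at most $(1-\lambda)q+\lambda/4<q$, while the conditional probability in (S) is at least $q$. So $C$ is a cause.

The paths $s_0\,c_j\,\mathsf e$ now show that the model is transparent. By (6), $c_j\in\mathscr C_u$ exactly when $\tilde f_j(x)\ge0$. The claim follows from (4). ∎

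### A.3 Derivation of Theorems 1 and 2

*Proof of Theorem 1.* Let $k=n-5$ and $I=[0,1]$. By (1) and (2), the $k$ functions $X_j-h_j^2/4$, for $0\le j<k$, form a network. Indeed, up to constants, $Y_j$ is a convex combination of earlier nodes and the parabola $Y_0$.

By Lemma 3, each of the $2^k$ strict sign patterns of these functions occupies one level-$k$ cell. The functions are continuous and have finitely many zeros. We can therefore choose $\eta$ so that all of them have absolute value at least $\eta$ outside a set of measure $2^{-k-1}$. Lemma 4 gives properties 1 and 2. Lemma 2 gives the statements about the solution and about $R$.

For the converse, suppose that some cause exists. Then some state cannot reach $E$, since otherwise the uniformly random policy would fail almost surely and violate (S). That state, $s_0$, and a terminal state are three distinct states that belong to no cause for any $u$. ∎

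*Proof of Theorem 2.* Put $h=2^{-k}$ and $\Delta=2^{-\ell}\le h/4$. We handle even and odd inputs on two staggered grids, so that the circuit is never needed near a cell boundary.

Fix $b\in\{0,1\}$. Apply Lemma 3 with $\alpha=-(b+\frac12)h$ and $L=2$, so that $[0,1]\subseteq I\subseteq[-1,2]$. The level-$k$ cell of index $z'$ has length $2h$ and the same centre as $J_{2z'-b}$. Call this cell *$i$-marked* if $0\le2z'-b<2^k$ and output $i$ is $0$ on input $2z'-b$.

By Lemma 3, all the marks can be computed from $\chi_0,\dots,\chi_{k-1}$ with $O(s)$ gates. Push all negations to the inputs. This gives a circuit of at most $s'=O(s)$ binary AND and OR gates on the literals "$\chi_j=0$" and "$\chi_j=1$". Use the same $s'$ for both values of $b$, and set
$$M=s'+2k+\ell+5,\qquad\nu=2^{-1-M-s'}h,\qquad\eta=\frac{\nu h\Delta}4=4^{1-M}.$$

**The gates.** Include $X_j$ and $Y_j$, for $j\le M$, as nodes. Note that $0\le Y_M\le\eta$. For $j<k$, take formula (2) for $Y_M$ and replace the term $X_{j+1}$ by $X_j$ or by $Y_j$. By (1), this gives the nodes
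$$Y_M+2^{j+1-M}\max(X_j-Y_j,0),\qquad Y_M+2^{j+1-M}\max(Y_j-X_j,0).$$
They represent "$\chi_j=0$" and "$\chi_j=1$", respectively. Represent OR by a minimum and AND by an average. Let $G_i$ be the resulting node for the $i$-th mark. Then $G_i\ge Y_M\ge0$ everywhere.

Let $D(x)$ be the distance from $x$ to the nearest centre of a level-$k$ cell, so that $D^2=Y_{k+1}$. Suppose $D\le3h/4$. Then $x$ is at distance at least $h/4$ from the centres of all cells of level $j<k$. Lemma 3 gives $|X_j-Y_j|\ge2^{-j}h$.

Hence the node of a true literal equals $Y_M$, and the node of a false literal exceeds $Y_M$ by at least $2^{1-M}h$. Each gate at worst halves the smallest positive excess. So, for $D\le3h/4$,
$$G_i=Y_M\ \text{ in an $i$-marked cell},\qquad G_i\ge4\nu\ \text{ in any other cell}.$$

**The outputs.** Define the node
$$\Phi_{i,b}=(1-\nu)G_i+\nu\Big(D^2-\tfrac14(h+\Delta)^2\Big).$$
It satisfies three estimates.

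- If $D\le h/2$ and the cell is $i$-marked, then $\Phi_{i,b}\le\eta-\nu h\Delta/2=-\eta$.
- If $D\ge h/2+\Delta$, then $\Phi_{i,b}\ge\nu h\Delta/2\ge\eta$.
- If $D<h/2+\Delta$ and the cell is not $i$-marked, then $\Phi_{i,b}\ge2\nu-\nu\ge\eta$.

Let $\Phi_i=\min(\Phi_{i,0},\Phi_{i,1})$. On $Z_i$, the first case holds for some $b$, so $\Phi_i\le-\eta$. At distance at least $\Delta$ from $Z_i$, one of the other two cases holds for each $b$, so $\Phi_i\ge\eta$.

Finally, subtract a constant from every node other than $\Phi_1,\dots,\Phi_m$ to make it at most $-1$. Compensate for this in the constants of later expressions. The network has $O(s+\ell)$ nodes and polynomial bit size, so Lemma 4 completes the proof. ∎

### A.4 Derivation of Theorem 3

*Proof of Theorem 3.* Neither (M) nor the condition $a^\pi>0$ depends on $u$. For an MD policy $\sigma$, let $v_c^\sigma$ be its failure probability from $c$, so that $w_c=\min_\sigma v_c^\sigma$. By Lemma 1(ii), a set $C$ satisfying (M) is a cause exactly when
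$$v_c^\sigma(1-a^\pi)-b^\pi>0 \tag{7}$$
for all $c\in C$, all $\sigma$, and all $\pi$ with $a^\pi>0$. It suffices to show that the left side is monotone in each parameter $u_i$ when the others are fixed. Let $p$ be the state at which $u_i$ occurs.

Suppose first that $p$ lies on no cycle. A path visits $p$ at most once, so $v_c^\sigma$, $a^\pi$ and $b^\pi$ are affine in $u_i$. The value $v_c^\sigma$ depends on $u_i$ only if $p$ is reachable from $c$. The value $a^\pi$ depends on $u_i$ only if $c$ is reachable from $p$ in at least one step. These cannot both hold, so the left side of (7) is affine.

Suppose next that $p$ reaches no decision state. Its failure probability $z$ is then independent of the policy. Either $z=0$, or $z=z_1/(1-z_2)$, where $z_1$ is the probability of failing before returning to $p$ and $z_2<1$ is the probability of returning. Both are affine in $u_i$, so $z$ is monotone.

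Under any fixed policy and from any state, the failure probability is $\Pr(\neg p\,\mathrm U\,E)+\Pr(\Diamond p)\,z$. The two coefficients do not depend on $u_i$. The left side of (7) is a difference of two such probabilities: that of $\sigma$ from $c$, and that of the policy which follows $\pi$ until $H$ occurs and $\sigma$ afterwards. It is therefore affine in $z$, and hence monotone in $u_i$.

The statement about vertices follows one coordinate at a time. If $d=1$, each state enters or leaves $\mathscr C_u$ at most twice as $u$ increases. So $\mathscr C_u$ takes at most $2n+1$ values. ∎

### A.5 Derivation of Theorem 4

We use the following bound [Warren, 1968; Pollack and Roy, 1993]. A list of $m\ge d$ real polynomials of degree at most $D$ in $d$ variables has at most $(8eDm/d)^d\le(22Dm/d)^d$ sign patterns in $\{-,0,+\}^m$.

*Proof of the upper bounds.* For $C=\{c\}$ and MD policies $\sigma,\tau$, let
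$$g_{c,\sigma,\tau}=v_c^\sigma(1-a^\tau)-b^\tau. \tag{8}$$
By Cramer's rule, absorption probabilities under an MD policy are ratios of polynomials of degree at most $n$, with a common denominator that is positive on $\mathcal V$. So (8) has the sign of a polynomial of degree at most $2n$.

By Lemma 1, the signs of these at most $n4^r$ functions determine $\mathscr C_u$, which determines the canonical cause. This proves the bound $(44\cdot4^rn^2/d)^d$.

For the other bound, we first partition $\mathcal V$ according to which policies are optimal. Discard the states $c$ with $a^\tau=1$ for some MD policy $\tau$, since they never lie in $\mathscr C_u$. For the remaining nonterminal states, let
$$q_c=\max_\tau\frac{b^\tau}{1-a^\tau},$$
where $\tau$ ranges over MD policies. By Lemma 1, $c\in\mathscr C_u$ exactly when either $w_c>q_c$, or $w_c=q_c$ and every maximizing $\tau$ has $a^\tau=0$.

Let $\mathcal M^c$ be the pMDP in which all transitions into $c$ are redirected to $s_0$. Its failure probability under $\tau$ is $b^\tau/(1-a^\tau)$. Call an MD policy *optimal* in $\mathcal M^c$ if it maximizes the failure probability from every state. Call it optimal in the original pMDP if it minimizes that probability from every state.

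In each of these at most $n$ pMDPs, consider an MD policy with value vector $v$ and a decision state $s$. Their *gain* is the expected value of $v$ after the other action at $s$, minus $v(s)$. There are at most $n^22^r$ gains, each with the sign of a polynomial of degree at most $2n$.

The signs of the gains determine all optimal policies, by the Bellman equations for reachability [Baier and Katoen, 2008, Section 10.6].

- Maximal values are the least nonnegative solution of their equations. So a policy is optimal in $\mathcal M^c$ exactly when none of its gains is positive.
- Minimal values are the unique solution that vanishes on $\{s:w_s=0\}$. So a policy is optimal in the original pMDP exactly when none of its gains is negative and its values vanish on that set. The latter condition does not depend on $u$.

Fix a sign pattern of the gains. Fix also an optimal $\sigma$ in the original pMDP and an optimal $\tau_c$ in each $\mathcal M^c$.

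A policy $\tau$ attaining $q_c$ is maximizing from every state that it reaches in $\mathcal M^c$. Replacing it by $\tau_c$ on the other states makes it optimal and leaves $a^\tau$ unchanged. Hence the pattern also determines whether every maximizing $\tau$ has $a^\tau=0$.

Within the pattern, $\mathscr C_u$ is therefore determined by the signs of the at most $n$ functions $g_{c,\sigma,\tau_c}$. Applying the sign-pattern bound twice gives
$$K(n,d,r)\le(44n^32^r/d)^d\,(44n^2/d)^d\le2^{rd}(5n)^{5d}.\qquad∎$$

*Proof of the lower bound.* Let $m=\lfloor n/(20d)\rfloor$ and $k=\max(r-1,0)$. Use Lemma 3 with $I=[0,1]$, and put $\bar X_j(y)=y^2-X_j(y)$ and $\bar Y_j(y)=y^2-Y_j(y)$. Then
$$\bar X_0=0,\quad\bar Y_0=2y-1,\quad\bar X_{j+1}=\max(\bar X_j,\bar Y_j),\quad\bar Y_{j+1}=\tfrac12(\bar X_j+\bar Y_j)+\tfrac14h_j^2. \tag{9}$$

**Step 1: tests.** A *test* is a function $\phi-\bar X_k(y)$, where $\phi$ and $y$ are polynomials of degree at most $2m$ in one parameter, and $0\le y\le1$ on $[0,1]$.

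Let $T$ be the Chebyshev polynomial of degree $m$, rescaled to map $[0,1]$ onto itself. Points $\xi_1,\dots,\xi_{m-1}$ divide $[0,1]$ into $m$ intervals, each of which $T$ maps bijectively onto $[0,1]$. For each parameter $u_i$, take the following functions, for $1\le l<m$ and $0\le j<k$:
$$u_i-\xi_l,\qquad X_k\big(2^{j-k}T(u_i)\big)-\tfrac14h_k^2,\qquad X_k\big(T(u_i)\big)-(lh_k/m)^2 .$$
Each is a test, with $y=0$ in the first group and $\phi=y^2-\text{const}$ in the others.

The first group identifies the interval containing $u_i$. Since $X_k(2^{j-k}y)=4^{j-k}X_j(y)$, the second group identifies the level-$k$ cell containing $T(u_i)$. The third group divides that cell into $m$ parts. Together, the tests have $(2^km^2)^d$ strict sign patterns, each on a nonempty open set. Add the constant test $1$, so that some test is always positive. There are at most $d(k+2m)$ tests.

**Step 2: polynomial moves.** State $t_1$ moves to $\mathsf e$ with probability $1/4$. State $t_2$ chooses between moving to $t_1$ and moving to $\bot$.

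For each $t\in\{t_1,t_2\}$ and each $i$, build two chains of $2m$ states in which each state advances with probability $u_i$. The first chain ends in $t$ and otherwise exits to $\bot$. The second ends in $\bot$ and otherwise exits to $t$. Their states reach $t$ with probabilities $u_i^j$ and $1-u_i^j$, for $1\le j\le2m$.

Let $\psi$ be a sum of univariate polynomials of degree at most $2m$, with coefficients of total absolute value at most $1/2$. Give weight $|\psi_{ij}|$ to the state for $u_i^j$ or $1-u_i^j$, according to the sign of the coefficient $\psi_{ij}$ of $u_i^j$. Divide the remaining weight between $t$ and $\bot$ so that $t$ is reached with probability $1/2+\psi$. We call this a *$t$-move with bias $\psi$*.

A $t_1$-move fails with probability $1/8+\psi/4$. For a $t_2$-move, this is the maximal failure probability, and the minimal one is $0$.

**Step 3: candidates.** Assume for now that $k\ge1$. Choose positive constants $\varepsilon,\nu,\varepsilon_0$, in this order, each sufficiently small. Put $\varepsilon_j=2^{-j}\varepsilon_0$.

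For each test $(\phi_c,y_c)$, create a *candidate* state $c$. It

- moves to $\mathsf e$ with probability $19/32$,
- makes a $t_1$-move with bias $8\varepsilon_k\phi_c$ with probability $1/4$,
- makes a $t_2$-move with bias $-\varepsilon y_c$ with probability $1/8$.

Its minimal and maximal failure probabilities are
$$w_c=\frac58+\frac{\varepsilon_k}2\phi_c,\qquad V_c=w_c+\frac1{64}-\frac\varepsilon{32}y_c .$$

A *hub* state

- moves to each candidate with probability $\nu$,
- makes a $t_1$-move with bias $-8\nu\sum_cV_c$ with probability $1/2$,
- moves to $\mathsf e$ with probability $3/16+\nu/64$.

Define the *$c$-value* of a state as its maximal failure probability when $c$ is replaced by a state that fails with probability $w_c$. The $c$-value of the hub is
$$\frac14+\frac\nu{64}-\nu(V_c-w_c)=\frac14+\frac{\nu\varepsilon}{32}\,y_c .$$
Thus the same hub supplies a different input $y_c$ for each candidate.

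**Step 4: shared decisions.** Let $\mathsf x_0=t_1$ and $\lambda=64\varepsilon_0/(\nu\varepsilon)$. Add the following states.

- $\mathsf y_0$ moves to the hub with probability $\lambda$, and to $\mathsf e$ with probability $(1-\lambda)/4-\varepsilon_0$.
- For $j<k$, $\mathsf x_{j+1}$ chooses $\mathsf x_j$ or $\mathsf y_j$. It moves there with probability $1/2$, and to $\mathsf e$ with probability $1/8$.
- For $j<k-1$, $\mathsf y_{j+1}$ moves to each of $\mathsf x_j$ and $\mathsf y_j$ with probability $1/4$, and to $\mathsf e$ with probability $1/8+\varepsilon_{j+1}h_j^2/4$.
- $s_0$ moves to each of $\mathsf e$ and $\mathsf x_k$ with probability $1/2$.

By (9), the $c$-values of $\mathsf x_j$ and $\mathsf y_j$ are $1/4+\varepsilon_j\bar X_j(y_c)$ and $1/4+\varepsilon_j\bar Y_j(y_c)$. The $c$-value of $s_0$ is $\max_\pi(b^\pi+a^\pi w_c)$. Therefore
$$\min_\pi g^\pi=\frac{\varepsilon_k}2\big(\phi_c-\bar X_k(y_c)\big). \tag{10}$$

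If $k=0$, omit the $t_2$-moves and the term $\nu/64$, and let $s_0$ move to the hub in place of $\mathsf x_k$. The result is a Markov chain whose hub has value $1/4$, so (10) still holds. In both cases, delete unreachable states.

**Step 5: counting.** By Lemma 1 and (10), $c\in\mathscr C_u$ if its test is positive, and $c\notin\mathscr C_u$ if its test is negative.

Every state other than $s_0$, $\mathsf e$ and the candidates has $w<1/2$, so it belongs to no cause. No candidate reaches another, so $\neg C\,\mathrm U\,c$ equals $\Diamond c$ for every set $C$ of candidates containing $c$. Each candidate also has a transition to $\mathsf e$. Hence the model is transparent.

It has at most $r$ decision states, and its number of states is at most
$$d(k+2m)+8md+2k+6\le3dk+16md\le n .$$
By Lemma 2, its $0$-solution has at least $(2^km^2)^d$ members. Finally, $k\ge r-1$ and $m\ge n/(40d)$ give $2^km^2\ge2^r(n/(60d))^2$. ∎

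### A.6 Derivation of Corollary 1

*Proof of (a).* Apply Theorem 2 to a circuit with one output, taking $\ell=2k+2$. Let $\varphi$ be the fraction of inputs that it accepts. Then
$$(1-2^{-k-1})\varphi\le F(\{c_1\})\le\varphi,$$
and $F(\{c_1\})=1$ if $\varphi=1$. So the conditions $F>0$, $F=1$ and $F>1/2$ are equivalent to $\varphi>0$, $\varphi=1$ and $\varphi>1/2$. This proves the three hardness claims.

For membership, recall that the signs of the functions (8) determine whether $\{c\}$ is a cause. Their numerators can be taken to be integer polynomials of polynomial degree and bit size. Distinct roots of such polynomials are at least $2^{-\mathrm{poly}}$ apart [Mahler, 1964]. The same holds for roots of two different numerators and the points $0$ and $1$, by considering their product with $u(1-u)$.

Choose $L$ of polynomial magnitude so that $2^L$ exceeds the absolute values of all coefficients and these gaps exceed $2^{1-L}$. Every gap then contains an odd multiple of $2^{-L}$. By the rational root theorem, no such multiple is a root of a nonzero numerator.

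Hence $F(\{c\})>0$ exactly when $\{c\}$ is a cause at some odd multiple of $2^{-L}$ in $(0,1)$. Likewise, $F(\{c\})=1$ exactly when it is a cause at all of them. Each point can be checked in polynomial time [Baier et al., 2022, Lemma 4]. ∎

*Proof of (b).* Fix $j$ with $1-2^{-j}>\delta$. Take a circuit with $k=j+m$ inputs. It outputs its last $m$ inputs if the first $j$ are zero, and outputs all ones otherwise. Choose $\ell-k\ge2$ to be a constant with $(1-2^{-j})(1-2^{k+1-\ell})>\delta$.

Theorem 2 gives a model with $O(m)$ states. Every subset of $\{c_1,\dots,c_m\}$ equals $\mathscr C_u$ with positive probability, and the full set does so with probability greater than $\delta$. By transparency, $\mathcal S_\delta=\mathcal S_0$. By Lemma 2, the unique $\delta$-solution has $2^m-1$ members. ∎
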